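\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[top=2.8cm,bottom=2.8cm,left=2.6cm,right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Limits of Local Eigenvalue Bounds]{Limits of Local Eigenvalue Bounds for Multiple Saddle-Point Matrices\\ with Inexact Schur Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

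\begin{abstract}
Consider a symmetric block tridiagonal saddle-point matrix with $N+1$ blocks, and a block diagonal preconditioner in which each recursively perturbed Schur complement is approximated within a factor $\beta>1$. We ask how accurately the smallest eigenvalue modulus of the preconditioned matrix can be bounded from below, given all basis-independent information about its subsystems of $w$ consecutive blocks, $2\le w\le N$. The best such bound is too small, in the worst case, by a factor of order $\beta^{e}$, where $e=\min\{N+\frac32-\lfloor w/2\rfloor,\ 2(N-w)+4\}$. The constants depend only on $\beta$ and are absolute for $\beta\ge2$. When all diagonal blocks but the first vanish, the polynomial bound of Bergamaschi, Mart\'inez and Pilotto is optimal in this sense for $w=2$ and $w=3$. For blocks of order at most $n$, the obstruction persists, up to a factor $N+1$, if the bound may instead use the entries of the last $w$ blocks and any family of fewer than $n(n+1)/2$ continuous functions of the first $N$ blocks.
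\end{abstract}

\maketitle

\section{Introduction}
Let
\[
\mathcal{A}=\begin{bmatrix}
A_0 & B_1^T & & \\
B_1 & -A_1 & \ddots & \\
 & \ddots & \ddots & B_N^T\\
 & & B_N & (-1)^NA_N
\end{bmatrix}
\]
be a multiple saddle-point matrix, with symmetric blocks $A_k\in\R^{n_k\times n_k}$ such that $A_0\succ0$ and $A_k\succeq0$ for $k\ge1$. An inexact block diagonal preconditioner $\mathcal P=\blkdiag(\widehat S_0,\dots,\widehat S_N)\succ0$ is built one block at a time, by letting $\widehat S_k$ approximate
\[
\tilde S_0=A_0,\qquad \tilde S_k=A_k+B_k\widehat S_{k-1}^{-1}B_k^T\quad(k\ge1).
\]
Throughout, the quality of these approximations is described by a number $\beta>1$ with
\begin{equation}\label{accuracy}
\beta^{-1}\widehat S_k\preceq\tilde S_k\preceq\beta\,\widehat S_k,\qquad k=0,\dots,N.
\end{equation}
The standard estimate for the number of MINRES iterations is proportional to the ratio of the largest to the smallest eigenvalue modulus of $\mathcal P^{-1}\mathcal A$. The largest is at most $\beta+2\sqrt\beta$, whatever $N$ is. The difficulty lies in the smallest, which we denote by $\mu$ and call the \emph{gap}.

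For exact Schur complements, Sogn and Zulehner \cite{SZ} proved the sharp estimate $\mu\ge2\sin\frac{\pi}{4N+6}$. Inclusion intervals were obtained by Bradley and Greif \cite{BG} for $N=2$, and by Bergamaschi, Mart\'inez, Pearson and Potschka \cite{BMPP} for every $N$. Both papers also contain results on inexact blocks. Bergamaschi, Mart\'inez and Pilotto \cite{BMP} treat the inexact preconditioner for every $N$. They summarize each block by four \emph{indicators}, the extremal eigenvalues of $\widehat S_k^{-1}A_k$ and of $\widehat S_k^{-1}(\tilde S_k-A_k)$, and enclose the spectrum using the zeros of polynomials that depend on them. Arrow-shaped systems are analyzed in a similar spirit in \cite{BB}.

In the experiments of \cite{BMP} one of the two inner endpoints is loose. For the Biot problem the bound on the largest negative eigenvalue is $-0.0012$, while the eigenvalue is $-0.3113$. It is natural to look for richer indicators: complete spectra, the eigenvalues of small subsystems, or angles between subspaces, which are known to help when the leading block is singular \cite{BG2}. An example attaining the bound of \cite{BMP} would say nothing against this program, since richer indicators might recognize that example.

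Here we determine how much the program can achieve for the gap. A lower bound for $\mu$ has \emph{width} $w$ if it uses only basis-independent information about subsystems of $w$ consecutive blocks. Its \emph{loss} is the worst-case ratio of $\mu$ to the bound, under \eqref{accuracy}. For $2\le w\le N$ put
\begin{equation}\label{exponent}
\theta=\frac{\beta}{\beta-1},\qquad
e=e(N,w)=\min\Big\{N+\tfrac32-\Big\lfloor \frac w2\Big\rfloor,\ 2(N-w)+4\Big\},
\end{equation}
and note that $\theta\le2$ for $\beta\ge2$. We prove the following.
\begin{itemize}
\item Every bound of width $w$ has loss at least $\beta^e/(6\theta)$, and an explicit one has loss at most $7\theta\beta^e$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Thus each additional block reduces the optimal loss by $\sqrt\beta$ on average until $w\approx2N/3$, and by $\beta^2$ afterwards.
\item If $A_1=\dots=A_N=0$, the bound of \cite{BMP} has optimal loss among all bounds of width $2$ or $3$, up to a factor $12\theta^2$ (Corollary \ref{cor:BMP}).
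\item Let $0<t\le1/(18\theta w)$ and $p=N+1-w$. The largest value that a bound of width $w$ can guarantee on all systems with $\mu\ge t$ is $\max\{\beta^{-N},t^2\beta^{-p},t\beta^{-2p}\}$, up to constants depending on $\beta$ (Theorem \ref{thm:tradeoff}). For fixed $\beta$, subsystems containing half of the blocks therefore cannot distinguish a gap of order $1/N$ from an exponentially small one.
\item Suppose that the blocks have order at most $n$. A bound that uses the entries of the last $w$ blocks, and fewer than $n(n+1)/2$ continuous functions of the first $N$ blocks, has loss at least $\beta^e/(N+1)$ (Theorem \ref{thm:continuous}). These functions need not be local or basis-independent.
\end{itemize}

The closest general result that we know is due to Chandler-Wilde, Chonchaiya and Lindner \cite{CCL}. Their inclusion sets locate the spectrum of a block tridiagonal operator from sections of length $w$, with an additive error $O(1/w)$, and they show that their error terms are optimal for those sets. This gives no positive bound when $\mu$ is small compared with $1/w$, which is the range studied here.

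Section \ref{sec:local} defines local bounds and collects two lemmas on block elimination. Section \ref{sec:upper} constructs the explicit bound. Section \ref{sec:example} builds pairs of systems with equivalent subsystems and very different gaps, and Section \ref{sec:optimal} derives the optimality results from them. Nonlocal indicators are the subject of Section \ref{sec:continuous}, and Section \ref{sec:conclusions} concludes.

\section{Local bounds for preconditioned saddle-point systems}\label{sec:local}
We use the notation of \cite{BMP}. The matrix $\cQ=\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ has diagonal blocks $(-1)^kE_k$ and subdiagonal blocks $R_k$, where
\[
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2},\qquad R_k=\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}.
\]
With $\overline S_0=E_0$ and $\overline S_k=E_k+R_kR_k^T$, our assumptions read
\begin{equation}\label{class}
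E_k\succeq0,\qquad \beta^{-1}I\preceq\overline S_k\preceq\beta I,\qquad k=0,\dots,N.
\end{equation}
Let $\cC_N(\beta)$ be the set of all such matrices $\cQ$, with arbitrary block sizes. Each of them does occur, for instance with $\mathcal A=\cQ$ and $\mathcal P=I$. Let $\cC_N^0(\beta)$ be the subset on which $E_1=\dots=E_N=0$. In this subset every $R_k$ has full row rank, so all the hypotheses of \cite{BMP} hold.

Norms are Euclidean or spectral, congruences between indices are modulo $2$, and $\mu(\cQ)$ is the smallest eigenvalue modulus of $\cQ$. From \eqref{class} we have $\|E_k\|\le\beta$ and $\|R_k\|\le\sqrt\beta$. Applying $\cQ$ to vectors supported in the last block gives
\begin{equation}\label{trivial}
\mu(\cQ)^2\le\lambda_{\min}(R_NR_N^T+E_N^2)\le\beta^2.
\end{equation}
The \emph{window} $\cQ_{[i,j]}$ is the principal submatrix formed by the blocks $i,\dots,j$. We fix $2\le w\le N$ and set
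\[
p=N+1-w\ge1,\qquad K=\beta^{p+1},\qquad \delta=\begin{cases}0,& w\text{ even},\\ 1,& w\text{ odd}.\end{cases}
\]
The last window with $w$ blocks is $\cQ_{[p,N]}$, and $p\equiv N$ exactly when $\delta=1$.

\begin{definition}\label{def:width}
Two matrices $\cQ,\cQ'\in\cC_N(\beta)$ with the same block sizes are \emph{$w$-equivalent} if, for each $j=0,\dots,p$, there is a block diagonal orthogonal matrix $O_j$ with
\[
\cQ'_{[j,j+w-1]}=O_j^T\,\cQ_{[j,j+w-1]}\,O_j.
\]
A \emph{bound of width $w$} on a subset of $\cC_N(\beta)$ is a function $\ell$ that satisfies $0<\ell(\cQ)\le\mu(\cQ)$ and takes equal values on $w$-equivalent matrices. Its \emph{loss} on that subset is $\sup_{\cQ}\mu(\cQ)/\ell(\cQ)$.
\end{definition}

Two windows are related as in Definition \ref{def:width} exactly when the corresponding parts of the pairs $(\mathcal A,\mathcal P)$ differ by a change of basis in each $\R^{n_k}$. A bound of width $w$ may therefore use any basis-independent quantities formed from $w$ consecutive blocks, at any cost. Width $2$ already includes the complete spectra of $E_k$, $R_kR_k^T$ and $\overline S_k$. Width $3$ includes the angles between the eigenspaces of $R_kR_k^T$ and those of $R_{k+1}^TR_{k+1}$.

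Call a \emph{chain} any symmetric block tridiagonal matrix $\cM$, indexed by $k=k_0,\dots,k_1$, with diagonal blocks $(-1)^kE_k$, $E_k\succeq0$, and subdiagonal blocks $R_k$, whose \emph{pivots}
\[
Z_{k_0}=E_{k_0},\qquad Z_k=E_k+R_kZ_{k-1}^{-1}R_k^T
\]
are positive definite. Eliminating the blocks before $k$ leaves the chain $\cM_k$ obtained from $\cM_{[k,k_1]}$ on replacing $E_k$ by $Z_k$. In particular, chains are invertible. With $\cD=\blkdiag((-1)^kI)$ and $\cE=\blkdiag(E_k)$ we have
\begin{equation}\label{energy}
\cD\cM+\cM\cD=2\cE,\qquad\text{hence}\qquad u^T\cE u=u^T\cD\cM u\quad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem:pivots}
Every $\cQ\in\cC_N(\beta)$ is a chain, and its pivots satisfy $\beta^{-k-1}I\preceq Z_k\preceq\beta^{k+1}I$.
\end{lemma}
\begin{proof}
The case $k=0$ is part of \eqref{class}. If the claim holds for $k-1$, then
\begin{equation}\label{pivotstep}
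\beta^{-k}\overline S_k\preceq E_k+\beta^{-k}R_kR_k^T\preceq Z_k\preceq\beta^k\overline S_k,
\end{equation}
and \eqref{class} gives the claim for $k$.
\end{proof}

\begin{lemma}\label{lem:elimination}
For every chain $\cM$ and $k_0\le k<k_1$,
\[
\|\cM_{k+1}^{-1}\|\le\|\cM_k^{-1}\|\le\|Z_k^{-1}\|+\|\cM_{k+1}^{-1}\|.
\]
Consequently $\|\cM^{-1}\|\le\sum_{k=k_0}^{k_1}\|Z_k^{-1}\|$.
\end{lemma}
\begin{proof}
Since $\cM_{k+1}$ is a Schur complement of $\cM_k$, we can write
\[
\cM_k^{-1}=\begin{bmatrix}G_{11}&G_{12}\\ G_{12}^T&\cM_{k+1}^{-1}\end{bmatrix}.
\]
This proves the first inequality. Put $s=\|Z_k^{-1}\|$ and $t=\|\cM_{k+1}^{-1}\|$. If $\cM_ku=f$, then \eqref{energy}, applied to $\cM_k$, gives
\[
\|u_k\|^2\le s\,u_k^TZ_ku_k\le s\,u^T\cD f.
\]
For $f$ supported in block $k$ we have $u^T\cD f\le\|u_k\|\|f\|$, so $\|G_{11}\|\le s$. For $f_k=0$ we have $u^T\cD f\le t\|f\|^2$, so $\|G_{12}\|\le\sqrt{st}$. Hence $\|\cM_k^{-1}\|$ is at most the norm of $\left[\begin{smallmatrix}s&\sqrt{st}\\ \sqrt{st}&t\end{smallmatrix}\right]$, which is $s+t$.
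\end{proof}

\section{A bound computed from the last $w$ blocks}\label{sec:upper}
Let $\cQ\in\cC_N(\beta)$. For $X\succ0$, let $\cT(X)$ be the window $\cQ_{[p,N]}$ with $E_p$ replaced by $X$. It is a chain, because every $\overline S_k$ is positive definite. Elimination of the first $p$ blocks of $\cQ$ produces $\cT(Z_p)$. The last window does not determine $Z_p$, but \eqref{pivotstep} encloses it:
\begin{equation}\label{enclosure}
K^{-1}I\preceq X_-\preceq Z_p\preceq X_+,\qquad X_-=(1-\beta^{-p})E_p+K^{-1}I,\qquad X_+=KI.
\end{equation}

\begin{definition}
We set
\[
a=\max\big\{\|\cT(X_-)^{-1}\|,\ \|\cT(X_+)^{-1}\|\big\},\qquad \ell_w(\cQ)=\frac1{\theta\beta^p+a}.
\]
\end{definition}

\begin{proposition}\label{prop:valid}
The function $\ell_w$ is a bound of width $w$ on $\cC_N(\beta)$.
\end{proposition}
\begin{proof}
The number $a$ is unchanged by a block diagonal orthogonal similarity of the last window. Along a segment $X(t)\succ0$ with $X'\succeq0$,
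\[
\frac{d}{dt}\,\cT(X(t))^{-1}=-(-1)^p\,\cT(X(t))^{-1}\blkdiag(X',0,\dots,0)\,\cT(X(t))^{-1}
\]
is semidefinite, with a sign that depends only on $p$. By \eqref{enclosure}, $\cT(Z_p)^{-1}$ therefore lies between $\cT(X_-)^{-1}$ and $\cT(X_+)^{-1}$ in the semidefinite order, and its norm is at most $a$. Lemmas \ref{lem:pivots} and \ref{lem:elimination} now give $\|\cQ^{-1}\|\le\sum_{k<p}\beta^{k+1}+a\le\theta\beta^p+a$.
\end{proof}

To control the loss we need three upper estimates for $a$. Two of them depend on the sign of the eigenvalue responsible for $a$. This dependence produces the floor in \eqref{exponent}.

\begin{lemma}\label{lem:three}
Choose $X\in\{X_-,X_+\}$ and $\varepsilon\in\{-1,1\}$ such that $\varepsilon/a$ is an eigenvalue of $\cT=\cT(X)$. Put $\eta_k=1$ if $\varepsilon=(-1)^k$, and $\eta_k=0$ otherwise. Then, with $\mu=\mu(\cQ)$,
\[
\textup{(i)}\ \ a\le\theta\beta^{N+\eta_N},\qquad
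\textup{(ii)}\ \ \mu a\le K^2,\qquad
\textup{(iii)}\ \ \mu a\le1+5\sqrt{\beta^{\eta_p}Ka}.
\]
\end{lemma}
\begin{proof}
(i) Since $K^{-1}I\preceq X\preceq KI$, the induction \eqref{pivotstep} shows that the pivots of $\cT$ obey the bounds of Lemma \ref{lem:pivots}. Lemma \ref{lem:elimination} gives $a\le\theta\beta^{N+1}$. It also gives $\|\cT_\circ^{-1}\|\le\theta\beta^N$, where $\cT_\circ$ is $\cT$ without its last block. By the block inversion formula, used in the same way in \cite{SZ},
\[
(-1)^N\big(\cT^{-1}-\blkdiag(\cT_\circ^{-1},0)\big)\succeq0.
\]
If $\eta_N=0$, it follows that $a=\lambda_{\max}(\varepsilon\cT^{-1})\le\|\cT_\circ^{-1}\|\le\theta\beta^N$.

(ii) Let $\cT'=\cT(Z_p)$ and $a'=\|(\cT')^{-1}\|$. Lemma \ref{lem:elimination} gives $a'\le1/\mu$. Let $\Pi$ extract block $p$ of a vector. By \eqref{energy},
\[
\|X^{1/2}\Pi\cT^{-1}f\|^2\le\|\cT^{-1}f\|\,\|f\|\le a\|f\|^2,
\]
and likewise $\|Z_p^{1/2}\Pi(\cT')^{-1}\|^2\le a'$. The identity
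\[
\cT^{-1}-(\cT')^{-1}=(-1)^p\,\cT^{-1}\Pi^T(Z_p-X)\Pi(\cT')^{-1}
\]
then yields
\[
a-a'\le\sqrt{aa'}\,\|C-C^{-T}\|,\qquad C=X^{-1/2}Z_p^{1/2}.
\]
The singular values of $C$ lie in $[K^{-1},K]$, so $\|C-C^{-T}\|\le K-K^{-1}$. Thus $r=\sqrt{a/a'}$ satisfies $r-r^{-1}\le K-K^{-1}$, that is, $r\le K$. Hence $a\le K^2a'\le K^2/\mu$.

(iii) Let $\cT v=(\varepsilon/a)v$ with $\|v\|=1$, and let $\cE=\blkdiag(X,E_{p+1},\dots,E_N)$. By \eqref{energy},
\[
0\le v^T\cE v=\frac{\varepsilon}{a}\,v^T\cD v\le\frac1a.
\]
Since $\|\cE\|\le K$ and $X\succeq K^{-1}I$, both $\|\cE v\|$ and $\|v_p\|$ are at most $\sqrt{K/a}$. The vector $x=\frac12(v+\varepsilon\cD v)$ retains exactly the blocks of $v$ with $\eta_k=1$. It satisfies
\[
\|x\|^2=\tfrac12(1+\varepsilon v^T\cD v)\ge\tfrac12,\qquad \|v-x\|\le\|x\|,\qquad \cT x=\frac{\varepsilon}{a}(v-x)+\varepsilon\cE v,
\]
the last identity by \eqref{energy}.

Extend $x$ and $\cT x$ by zero to the blocks $0,\dots,p-1$. Then $\cQ x-\cT x$ equals $R_p^Tx_p$ in block $p-1$, equals $(-1)^p(E_p-X)x_p$ in block $p$, and vanishes elsewhere. If $\eta_p=0$, both terms are zero. If $\eta_p=1$, then $x_p=v_p$ and
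\[
\|R_p^Tv_p\|\le\sqrt{\beta K/a},\qquad \|(E_p-X)v_p\|\le\sqrt{K/a}.
\]
For $X=X_-$ the second estimate holds because $\|E_p-X_-\|=\|\beta^{-p}E_p-K^{-1}I\|\le1$. For $X=X_+$ it holds because $\|E_p-X_+\|\le K$ and $K\|v_p\|^2\le1/a$. In all cases
\[
\mu\|x\|\le\|\cQ x\|\le\frac{\|x\|}{a}+3\sqrt{\beta^{\eta_p}K/a}.
\]
Multiplying by $a/\|x\|$ and using $3\sqrt2<5$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta>1$ and $2\le w\le N$. The loss of $\ell_w$ on $\cC_N(\beta)$ is at most $7\theta\beta^{e}$. Moreover, for every $\cQ\in\cC_N(\beta)$,
\begin{equation}\label{Phi}
\ell_w(\cQ)\ge\frac{\Phi(\mu(\cQ))}{101\,\theta\beta^2},\qquad\text{where}\quad \Phi(t)=\max\{\beta^{-N},\ t^2\beta^{-p},\ t\beta^{-2p}\}.
\end{equation}
\end{theorem}
\begin{proof}
In terms of $p$ and $\delta$, definition \eqref{exponent} reads
\[
e=\min\Big\{\frac{N+p+2+\delta}{2},\ 2p+2\Big\}\ge p+1.
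\]
If $\delta=0$, the indices $p$ and $N$ have opposite parity. Hence $\eta_p+\eta_N\le1+\delta$ in all cases, and parts (i) and (iii) of Lemma \ref{lem:three} give
\[
\mu a\le1+5\sqrt\theta\,\beta^{(N+p+2+\delta)/2}.
\]
Together with part (ii), this shows that $\mu a\le6\theta\beta^e$. By \eqref{trivial}, $\mu/\ell_w\le\theta\beta^{p+1}+\mu a\le7\theta\beta^e$.

Next, part (iii) implies that $\mu a\le2$ or $\mu a\le10\sqrt{\beta Ka}$. Since $\mu\le\beta$, either alternative gives $a\le100\beta^{p+2}/\mu^2$. With (i) and (ii) we obtain $a\le100\,\theta\beta^2/\Phi(\mu)$. Finally $\Phi(\mu)\le\beta^{2-p}$, so $\theta\beta^p\le\theta\beta^2/\Phi(\mu)$. Adding the last two estimates proves \eqref{Phi}.
\end{proof}

\section{How the gap changes when the last block is attached differently}\label{sec:example}
A tridiagonal matrix with zero diagonal and alternately weak and strong off-diagonal entries can have an exponentially small eigenvalue, depending on the kind of entry with which it ends. This effect is familiar from the Su--Schrieffer--Heeger model \cite{SSH}. We place side by side two scalar chains that alternate in opposite ways at first and coincide afterwards, and we attach the last block to one or the other. The exchange is a cut-and-paste argument of the kind used in communication complexity \cite{KN}.

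Fix $m\in\{0,\dots,w-1\}$. For real $s$ with $|s|\le p+1$, define
\begin{equation}\label{heights}
h_k(s)=\begin{cases}\sgn(s)\max\{|s|-(p-k),\,0\},& 0\le k\le p,\\[2pt] s+\min\{k-p,\,m\},& p\le k\le N,\end{cases}
\end{equation}
and
\[
z_k(s)=\beta^{-(-1)^{N-k}h_k(s)},\qquad r_k(s)=\sqrt{z_{k-1}(s)z_k(s)}.
\]
For $M\in\{N-1,N\}$, let $J_M(s)$ be the symmetric tridiagonal matrix with indices $0,\dots,M$, diagonal $(z_0,0,\dots,0)$ and off-diagonal $(r_1,\dots,r_M)$. We have $|h_0|\le1$, $|h_k-h_{k-1}|\le1$ and
\[
r_k^2=\beta^{-(-1)^{N-k}(h_k-h_{k-1})}.
\]
Therefore $J_M(s)\in\cC_M^0(\beta)$, and \emph{the entries $r_{p+1},\dots,r_N$ do not depend on $s$}.

\begin{lemma}\label{lem:inverse}
Put $g_k=(-1)^{N-M}h_k(s)$. If the indices $i\not\equiv M$ are listed before the indices $j\equiv M$, then
\[
J_M(s)^{-1}=\begin{bmatrix}0&V\\ V^T&\pm yy^T\end{bmatrix},\qquad
y_j^2=\beta^{g_j},\qquad
|V_{ij}|=\begin{cases}\beta^{(g_j-g_i)/2},& i<j,\\ 0,& i>j.\end{cases}
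\]
In particular, $\|y\|^2\le\|J_M(s)^{-1}\|\le\|y\|^2+\|V\|$.
\end{lemma}
\begin{proof}
We have $J_M(s)=\Delta J\Delta$, where $\Delta=\diag(z_k^{1/2})$ and $J$ has diagonal $(1,0,\dots,0)$ and off-diagonal entries $1$. (This $J$ is the extremal matrix of \cite{SZ}.) Let $d_l$ and $d_l'$ be the leading and trailing principal minors of $J$ of order $l$. By Cramer's rule,
\[
(J^{-1})_{ij}=(-1)^{i+j}\,\frac{d_i\,d'_{M-j}}{d_{M+1}},\qquad i\le j.
\]
In the range needed here, both sequences change sign when $l$ increases by $2$, and $d_0=d_1=d_0'=1$, $d_1'=0$. The entry is therefore $\pm1$ if $j\equiv M$, and $0$ otherwise. For $i\equiv j\equiv M$ it equals $(d_M/d_{M+1})(-1)^{(M-i)/2}(-1)^{(M-j)/2}$, so these entries form a matrix of rank one. It remains to scale by $\Delta^{-1}$ and use $z_k^{-1}=\beta^{(-1)^{M-k}g_k}$.
\end{proof}

We regard a direct sum of scalar chains as a block tridiagonal matrix, by collecting the unknowns with index $k$ into block $k$. Define
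\begin{equation}\label{pair}
\cQ=J_N(-p-1)\oplus J_{N-1}(p+1),\qquad \cQ'=J_N(p+1)\oplus J_{N-1}(-p-1).
\end{equation}
Both matrices belong to $\cC_N^0(\beta)$ and have block sizes $(2,\dots,2,1)$. Their gaps are governed by
\[
q=w-1-m,\qquad H_m=\sum_{p\le j\le N,\ j\equiv N}\beta^{\min\{j-p,\,m\}}.
\]
Directly from the definition,
\begin{equation}\label{H}
H_0\le w,\qquad H_m\le H_{m+1}\le\beta H_m\quad(m<w-1),\qquad \beta^{w-1}\le H_{w-1}\le\theta\beta^{w-1}.
\end{equation}

\begin{proposition}\label{prop:pair}
The matrices \eqref{pair} are $w$-equivalent, and
\[
\frac1{\mu(\cQ')}\ge KH_m,\qquad
\frac1{\mu(\cQ)}\le3\theta+2q+\frac{H_m}{K}+\sqrt{2\theta\beta^{-\delta}H_m}.
\]
\end{proposition}
\begin{proof}
Swapping the two coordinates in each of the blocks $0,\dots,N-1$ turns $\cQ_{[0,N-1]}$ into $\cQ'_{[0,N-1]}$. This takes care of every window but the last. The last windows are identical, since they have zero diagonal and involve only $r_{p+1},\dots,r_N$. We now apply Lemma \ref{lem:inverse} to three of the four summands.

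\emph{The summand $J_N(p+1)$.} Here $g_j=p+1+\min\{j-p,m\}$ for $j\ge p$, so $\|y\|^2\ge KH_m$. This is the estimate for $\cQ'$.

\emph{The summand $J_N(-p-1)$.} Here $g_k=-p-1+|k-p|$ for $k\le p+m$, and $g_k$ is constant from $p+m$ on. Thus $\|y\|^2\le\theta+H_m/K$. Split the entries of $V$ with $i<j$ into three groups.
\begin{itemize}
\item Those with $j<p$ have modulus $\beta^{-(j-i)/2}$, with $j-i$ odd. Summing over the diagonals, they form a matrix of norm at most $\beta^{-1/2}+\beta^{-3/2}+\dots\le\theta$.
\item Those with $j\ge p$ and $i\le p+m$ have squares that add up to at most
\[
H_m\sum_{i\not\equiv N}\beta^{-|i-p|}\le2\theta\beta^{-\delta}H_m,
\]
because $i\ne p$ when $\delta=1$.
\item Those with $i>p+m$ have modulus $1$ and occupy at most $q$ rows and $q$ columns. They form a matrix of norm at most $q$.
\end{itemize}
Hence $\|J_N(-p-1)^{-1}\|\le2\theta+q+H_m/K+\sqrt{2\theta\beta^{-\delta}H_m}$.

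\emph{The summand $J_{N-1}(p+1)$.} Here $g_k=-1-\min\{k,p+m\}$, so $\|y\|^2\le\theta+q$. The columns $j\le p+m$ of $V$ form a matrix of norm at most $\theta$, as in the first group above. There are at most $q$ other columns, each of squared norm at most $\theta+q$, and together they have norm at most $\theta+q$. Hence $\|J_{N-1}(p+1)^{-1}\|\le3\theta+2q$.

The last two bounds give the estimate for $\cQ$.
\end{proof}

\section{Optimal local bounds for the gap of the preconditioned matrix}\label{sec:optimal}
The pairs of Section \ref{sec:example} match both statements of Theorem \ref{thm:upper}. It is convenient to introduce
\begin{equation}\label{b}
b=N+1-e=\max\Big\{\frac{w-1-\delta}{2},\ w-p-2\Big\}>0.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\beta>1$ and $2\le w\le N$. There are $w$-equivalent matrices $\cQ,\cQ'\in\cC_N^0(\beta)$, with blocks of order at most $2$, such that
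\[
\mu(\cQ)\ge\frac{\beta^{-b}}{6\theta},\qquad \mu(\cQ')\le\beta^{-N-1}.
\]
Consequently, on both $\cC_N^0(\beta)$ and $\cC_N(\beta)$, the smallest loss of a bound of width $w$ lies between $\beta^e/(6\theta)$ and $7\theta\beta^e$.
\end{theorem}
\begin{proof}
Take $m=w-1$, so that $q=0$. Proposition \ref{prop:pair} and \eqref{H} give $1/\mu(\cQ')\ge\beta^{p+w}=\beta^{N+1}$ and
\[
\frac1{\mu(\cQ)}\le3\theta+\theta\beta^{w-p-2}+\sqrt2\,\theta\beta^{(w-1-\delta)/2}\le6\theta\beta^b.
\]
Any bound of width $w$ satisfies $\ell(\cQ)=\ell(\cQ')\le\mu(\cQ')$, so its loss is at least $\mu(\cQ)/\mu(\cQ')\ge\beta^e/(6\theta)$. The upper estimate is Theorem \ref{thm:upper}.
\end{proof}

We can now place the bound of \cite{BMP} on this scale. It is based on the polynomials
\[
U_0=1,\qquad U_1=\lambda-\gamma_E^{(0)},\qquad U_{k+1}=\big(\lambda+(-1)^{k+1}\gamma_E^{(k)}\big)U_k-\gamma_R^{(k)}U_{k-1},
\]
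where $\gamma_E^{(k)}$ and $\gamma_R^{(k)}$ range between the extremal eigenvalues of $E_k$ and of $R_kR_k^T$, respectively. Let $\ell_U(\cQ)$ be the smallest modulus of a zero of $U_1,\dots,U_{N+1}$ over all these parameters. By \cite[Theorem 1]{BMP}, $\ell_U(\cQ)\le\mu(\cQ)$, and clearly $\ell_U$ takes equal values on $2$-equivalent matrices.

\begin{corollary}\label{cor:BMP}
Let $N\ge2$. On $\cC_N^0(\beta)$ the loss of $\ell_U$ is at most $2\theta\beta^{N+1/2}$. On the same class every bound of width $2$, and for $N\ge3$ every bound of width $3$, has loss at least $\beta^{N+1/2}/(6\theta)$.
\end{corollary}
\begin{proof}
The second claim follows from Theorem \ref{thm:lower}, since $e=N+\frac12$ in these cases. For the first, let $\alpha=\lambda_{\min}(R_NR_N^T)\in[\beta^{-1},\beta]$. Each $U_{k+1}$ is the characteristic polynomial of a scalar chain in $\cC_k^0(\beta)$, with off-diagonal entries $(\gamma_R^{(j)})^{1/2}$. By Lemma \ref{lem:pivots} its pivot of index $j<N$ is at least $\beta^{-j-1}$. Its pivot of index $N$, if present, is at least $\alpha\beta^{-N}$. Lemma \ref{lem:elimination} gives $1/\ell_U\le\theta\beta^N+\beta^N/\alpha$. Since $\mu\le\sqrt\alpha$ by \eqref{trivial},
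\[
\mu/\ell_U\le\theta\beta^N(\alpha^{1/2}+\alpha^{-1/2})\le2\theta\beta^{N+1/2}.\qedhere
\]
\end{proof}

We next ask what can be certified about a system whose true gap is at least $t$. The largest bound of width $w$ assigns to $\cQ$ the infimum of $\mu$ over its equivalence class. The best possible guarantee is therefore
\[
\Gamma_w(t)=\inf\big\{\mu(\cQ'):\ \cQ,\cQ'\in\cC_N(\beta)\text{ are $w$-equivalent and }\mu(\cQ)\ge t\big\}.
\]

\begin{theorem}\label{thm:tradeoff}
Let $\beta>1$, $2\le w\le N$ and $0<t\le1/(18\theta w)$. With $\Phi$ as in \eqref{Phi},
\[
\frac{\Phi(t)}{101\,\theta\beta^2}\le\Gamma_w(t)\le18\,\theta\,\Phi(t).
\]
\end{theorem}
\begin{proof}
The lower estimate follows from \eqref{Phi}, because $\mu(\cQ')\ge\ell_w(\cQ')=\ell_w(\cQ)$ and $\Phi$ is nondecreasing. For the upper estimate put
\[
H_*=\min\Big\{\frac{K}{3t},\ \frac1{18\theta t^2}\Big\}.
\]
The assumption on $t$ gives $H_*\ge w\ge H_0$. Take the pair \eqref{pair} with the largest $m\le w-1$ such that $H_m\le H_*$. Then
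\[
3\theta+2q\le6\theta w\le\frac1{3t},\qquad \frac{H_m}K\le\frac1{3t},\qquad \sqrt{2\theta H_m}\le\frac1{3t},
\]
so $\mu(\cQ)\ge t$ by Proposition \ref{prop:pair}. By \eqref{H} and the choice of $m$, $H_m\ge\min\{\beta^{w-1},H_*/\beta\}$. Hence
\[
\mu(\cQ')\le\frac1{KH_m}\le\max\Big\{\beta^{-N-1},\ \frac{3\beta t}{K^2},\ \frac{18\theta\beta t^2}{K}\Big\}\le18\,\theta\,\Phi(t).\qedhere
\]
\end{proof}

\begin{Remark}\label{rem:CCL}
The restriction to $t=O(1/w)$ is necessary. For $w\ge3$, the localization method of \cite[(1.30)--(1.31)]{CCL} gives
\[
\Gamma_w(t)\ge t-\frac{2\pi\sqrt\beta}{w-1}.
\]
We recall the argument. Let $\varphi(k)=\sqrt{2/(w-1)}\,\sin\frac{\pi k}{w-1}$ for $0\le k\le w-1$, and $\varphi(k)=0$ for the other integers. Then $\sum_k\varphi(k)^2=1$ and $\sum_k(\varphi(k+1)-\varphi(k))^2\le\pi^2/(w-1)^2$. Take a unit eigenvector $u$ of $\cQ'$ with eigenvalue $\pm\mu(\cQ')$, and put $u^{(j)}_k=\varphi(k-j)u_k$ for $j\in\mathbb Z$. The support of $u^{(j)}$ and its neighboring blocks fit in one window, so $w$-equivalence gives $\|\cQ'u^{(j)}\|\ge\mu(\cQ)\|u^{(j)}\|$. Commuting $\varphi$ with the two off-diagonals of $\cQ'$ and using the triangle inequality, we get
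\[
\mu(\cQ)\le\Big(\sum_j\|\cQ'u^{(j)}\|^2\Big)^{1/2}\le\mu(\cQ')+\frac{2\pi\sqrt\beta}{w-1}.
\]
For fixed $\beta$, the guarantee thus drops from at least $t/2$ to $O(\beta^{-p})$ while $t$ decreases by a bounded factor near $1/w$.
\end{Remark}

\begin{Remark}
For a double saddle-point system ($N=w=2$), the pair of Theorem \ref{thm:lower} is, up to a permutation,
\[
E_0=\begin{bmatrix}\beta&0\\0&\beta^{-1}\end{bmatrix},\qquad
R_1=\begin{bmatrix}\beta^{-1/2}&0\\0&\beta^{1/2}\end{bmatrix},\qquad
R_2=\beta^{-1/2}\begin{bmatrix}1&0\end{bmatrix},\qquad
R_2'=\beta^{-1/2}\begin{bmatrix}0&1\end{bmatrix}.
\]
For $\beta=10$ the characteristic polynomials of $\cQ$ and $\cQ'$ are
\[
(\lambda^3-10\lambda^2-0.2\lambda+1)(\lambda^2-0.1\lambda-10)
\quad\text{and}\quad
(\lambda^3-0.1\lambda^2-10.1\lambda+0.01)(\lambda^2-10\lambda-0.1).
\]
Thus $\mu(\cQ)\approx0.311$ and $\mu(\cQ')\approx9.90\times10^{-4}$. The ratio is about $314$, against $\beta^{5/2}\approx316$.
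\end{Remark}

\section{Bounds based on nonlocal indicators}\label{sec:continuous}
One might try to escape Theorem \ref{thm:lower} with indicators that depend on the basis, or that are accumulated along the recursion. We now allow any continuous functions of the first $N$ blocks, together with all entries of the last window. The tool is the Borsuk--Ulam theorem \cite{Borsuk}: if $d<D$, every continuous map from the unit sphere of $\R^D$ to $\R^d$ takes equal values at some pair of antipodal points. Its use against continuous measurements is standard in approximation theory \cite{DHM}.

\begin{theorem}\label{thm:continuous}
Let $\beta>1$, $2\le w\le N$ and $d<n(n+1)/2$. Let $F$ be a continuous map into $\R^d$, defined on the matrices of $\cC_{N-1}^0(\beta)$ whose blocks all have order $n$. Then there are $\cQ,\cQ'\in\cC_N^0(\beta)$, with $n_0=\dots=n_{N-1}=n$ and a common $n_N\le n$, such that
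\[
F(\cQ_{[0,N-1]})=F(\cQ'_{[0,N-1]}),\qquad \cQ_{[p,N]}=\cQ'_{[p,N]},\qquad \frac{\mu(\cQ)}{\mu(\cQ')}\ge\frac{\beta^e}{N+1}.
\]
\end{theorem}
\begin{proof}
Take $m=w-1$ in \eqref{heights}. For a symmetric $Y\in\R^{n\times n}$ with $\|Y\|=p+1$, let $\mathcal L(Y)\in\cC_{N-1}^0(\beta)$ have the blocks $E_0=z_0(Y)$ and $R_k=r_k(Y)$, defined as matrix functions. Since $z_0$ and $r_k$ are continuous, so is $\mathcal L$. By radial projection these matrices $Y$ form a sphere in a space of dimension $n(n+1)/2$. Hence there is a $Y$ with
\[
F(\mathcal L(Y))=F(\mathcal L(-Y)).
\]
Replacing $Y$ by $-Y$ if necessary, we may assume that $-(p+1)$ is an eigenvalue of $Y$.

With $b$ as in \eqref{b}, put
\[
\tau=w-1-b=\min\Big\{\frac{w-1+\delta}{2},\ p+1\Big\}.
\]
Then $\tau>0$ and $0\le\tau-\delta\le b$. Let the columns of $W$ be a complete orthonormal set of eigenvectors of $Y$ for its eigenvalues $s\le-\tau$. There is at least one such column. Append the same last block, $R_N=r_NW^T$ and $E_N=0$, to $\mathcal L(Y)$ and to $\mathcal L(-Y)$, and call the results $\cQ$ and $\cQ'$. Their last windows coincide, because $r_k$ is constant for $k>p$.

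Diagonalizing $Y$ splits both matrices into scalar chains. One summand of $\cQ'$ is $J_N(p+1)$, so $\mu(\cQ')\le\beta^{-N-1}$ as in Theorem \ref{thm:lower}. The summands of $\cQ$ are $J_N(s)$ for the eigenvalues $s\le-\tau$ of $Y$, and $J_{N-1}(s)$ for the others. We show with Lemma \ref{lem:inverse} that all entries of their inverses have modulus at most $\beta^b$. It suffices to check, for each $j\equiv M$, that
\[
g_j\le b\qquad\text{and}\qquad g_j-g_i\le2b\quad(i<j,\ i\not\equiv M).
\]
\begin{itemize}
\item Let $s\le-\tau$, so that $M=N$ and $g=h$. This sequence is nonpositive and nonincreasing up to $g_p=s$, and then increases to $s+w-1\le b$. Thus $g_j\le b$, and $g_j-g_i\le0$ if $j\le p$. If $\delta=1$, then $i\ne p$ and $s\le-1$, so in all cases $g_i\ge s+\delta$. For $j>p$ this gives $g_j-g_i\le w-1-\delta\le2b$.
\item Let $-\tau<s<0$, so that $M=N-1$ and $g=-h$. This sequence is nonnegative and nondecreasing up to $g_p=|s|$, and then decreases. If $\delta=1$, then $j\ne p$, so in all cases $g_j\le\max\{0,|s|-\delta\}\le b$. For $i\le p$ we get $g_j-g_i\le g_j\le b$, and for $i>p$ we get $g_j-g_i\le0$.
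\item Let $s\ge0$. Then $g=-h$ is nonpositive and nonincreasing, and both inequalities hold.
\end{itemize}
Each summand has order at most $N+1$. Therefore $\|\cQ^{-1}\|\le(N+1)\beta^b$, and the theorem follows from $e=N+1-b$.
\end{proof}

\begin{Remark}
The threshold $n(n+1)/2$ is the number of independent entries of one exact Schur complement. Its order is correct: for every $N$, the last window and at most $8n^2$ continuous functions of $\cQ_{[0,N-1]}$ determine $\mu$ within a factor $\sqrt2$.

To see this, let $\mathcal V$ be the space of vectors supported in the blocks $0,\dots,p-2$, and let $\mathcal W=\{x:\cQ x\perp\cQ\mathcal V\}$. Let $a_1$ and $a_2$ be the maxima of $\|x\|/\|\cQ x\|$ on $\mathcal V$ and $\mathcal W$, with $a_1=0$ if $p=1$. The two spaces are complementary and have orthogonal images, so
\[
\max\{a_1,a_2\}\le1/\mu\le(a_1^2+a_2^2)^{1/2}.
\]
For $x\in\mathcal W$, the blocks $x_0,\dots,x_{p-2}$ are linear functions of $(x_{p-1},x_p)$, obtained from a least-squares problem of full column rank in the block rows $0,\dots,p-1$. Hence $\sum_{k<p}\|x_k\|^2$ and $\sum_{k<p}\|(\cQ x)_k\|^2$ are quadratic forms in $2n$ variables. These two forms, the block $R_p$ and the last window determine $a_2$. The forms, $R_p$ and $a_1$ amount to $5n^2+2n+1$ numbers, each continuous in $\cQ_{[0,p]}$.
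\end{Remark}

\section{Conclusions}\label{sec:conclusions}
Under the accuracy assumption \eqref{accuracy}, lower bounds for the gap that see $w$ consecutive blocks at a time have optimal loss of order $\beta^{e(N,w)}$. Two eigenvalue problems on the last window achieve this order, although the bound ignores all other windows. For fixed $\beta$ and $w$ the loss is exponential in $N$. In particular, when $A_1=\dots=A_N=0$, no refinement based on two or three neighboring blocks, short of the whole matrix, reduces the loss of the bound in \cite{BMP} by more than a factor $12\theta^2$.

These are worst-case statements about the smaller of the two inner endpoints in modulus. They do not exclude sharper bounds for particular applications. Our constants also deteriorate as $\beta\to1$, and the exact position of the transition between Theorem \ref{thm:tradeoff} and Remark \ref{rem:CCL} remains open.

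\begin{thebibliography}{99}

\bibitem{BB} L.~Bergamaschi and M.~Bergamaschi, \emph{Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems}, arXiv:2610.17940, 2026.

\bibitem{BMPP} L.~Bergamaschi, A.~Mart\'inez, J.~W.~Pearson and A.~Potschka, \emph{Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices}, Linear Algebra Appl. (2026); arXiv:2506.02816.

\bibitem{BMP} L.~Bergamaschi, A.~Mart\'inez and M.~Pilotto, \emph{Spectral analysis of block diagonally preconditioned multiple saddle-point matrices with inexact Schur complements}, arXiv:2602.05952, 2026.

\bibitem{Borsuk} K.~Borsuk, \emph{Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are}, Fund. Math. 20 (1933), 177--190.

\bibitem{BG} S.~Bradley and C.~Greif, \emph{Eigenvalue bounds for double saddle-point systems}, IMA J. Numer. Anal. 43 (2023), 3564--3592.

\bibitem{BG2} S.~Bradley and C.~Greif, \emph{Eigenvalue bounds for saddle-point systems with singular leading blocks}, arXiv:2205.15430, 2022.

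\bibitem{CCL} S.~Chandler-Wilde, R.~Chonchaiya and M.~Lindner, \emph{On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators}, arXiv:2401.03984, 2024.

\bibitem{DHM} R.~A.~DeVore, R.~Howard and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989), 469--478.

\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}, Cambridge University Press, 1997.

\bibitem{SZ} J.~Sogn and W.~Zulehner, \emph{Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems}, IMA J. Numer. Anal. 39 (2019), 1328--1359.

\bibitem{SSH} W.~P.~Su, J.~R.~Schrieffer and A.~J.~Heeger, \emph{Solitons in polyacetylene}, Phys. Rev. Lett. 42 (1979), 1698--1701.

\end{thebibliography}
\end{document}
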